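\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\UNI}{\mathrm{UNI}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\high}{\mathrm{top}}
\newcommand{\val}{\mathrm{val}}

\title{The Approximability of Revenue Maximization\\ via Attribute Hiding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auctioneer sells an item by a second-price auction among $n$ bidders whose valuations he knows. The item's attributes have $m$ possible instantiations, and he may raise his revenue by concealing some of the attributes. Guo and Deligkas proved that the best attribute hiding scheme is NP-hard to find, and asked whether a constant fraction of its revenue can be guaranteed. We show that no polynomial-time algorithm does so unless $\mathrm{P}=\mathrm{NP}$: for every $\epsilon>0$ and every large enough constant $n$, approximation within $n^{1-\epsilon}$ is NP-hard, even with binary attributes and $0/1$ valuations. We also locate the approximation threshold in terms of $m$. Unless $\mathrm{NP}=\mathrm{ZPP}$, the best polynomial-time ratio is $2^{\Theta(\sqrt{\log m})}$. For binary attributes, the ratio $1+\log_2 m$ is achievable, and $(\log m)^{1-\epsilon}$ is not, unless NP has quasi-polynomial-time algorithms. All our positive results are attained by schemes that always hide the same attributes.
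\end{abstract}

\section{Introduction}

A website that sells an advertisement slot usually knows more about the visitor than the advertisers do. Passing this knowledge on lets the advertisers target their bids, which is good for welfare \cite{EKW}. It can be bad for revenue, because a precisely described visitor may interest only one advertiser, who then pays nothing in a second-price auction. The website therefore has to decide how much to disclose.

Ghosh, Nazerzadeh and Sundararajan \cite{GNS} let the auctioneer cluster the possible instantiations of the item into arbitrary bundles. With known valuations, the optimal clustering is NP-hard to find, but half of its revenue can be obtained in polynomial time. Emek et al.\ \cite{EFGPT} and Miltersen and Sheffet \cite{MS} allowed randomized signals, and showed that the optimum is then given by a linear program.

Guo and Deligkas \cite{GD} pointed out that visitors are described by attributes, such as age, gender and location, and that an arbitrary bundle has no sensible description in these terms. They admitted only \emph{natural} bundles, in which each attribute is either announced or hidden. Their main theorem is that the optimal scheme of this kind is NP-hard to find, even when running time is measured in the number $m$ of instantiations. The reduction uses binary attributes and a growing number of bidders, and it concerns exact optimization only. They also gave a dynamic program for the best \emph{tree-structured} scheme, which did well on random instances. They left two questions open. Can a constant fraction of the optimal revenue be guaranteed? How much revenue is lost by insisting on natural bundles? We know of no later work that answers either question or strengthens their hardness theorem.

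In this paper, we replace exact hardness by nearly tight hardness of approximation. The table gives the results. Here $n$ is the number of bidders, $\epsilon>0$ is any constant, $c>0$ is an absolute constant, and logarithms are in base $2$.

\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Achievable ratio & Impossible ratio & Unless\\
\hline
binary, large fixed $n$ & $n-1$ & $n^{1-\epsilon}$ & $\mathrm{P}=\mathrm{NP}$\\
binary attributes & $1+\log m$ & $(\log m)^{1-\epsilon}$ & $\mathrm{NP}\subseteq\mathrm{QP}$\\
arbitrary attributes & $2^{\sqrt{2\log m}}\log m$ & $2^{c\sqrt{\log m}}$ & $\mathrm{NP}=\mathrm{ZPP}$\\
\hline
\end{tabular}
\end{center}

QP denotes deterministic quasi-polynomial time. The first row contains the theorem of \cite{GD} and answers the first question negatively, assuming $\mathrm{P}\ne\mathrm{NP}$. The dynamic program of \cite{GD} attains every ratio in the second column, so under the stated assumptions its worst-case guarantee is close to the best possible. We also answer the second question up to a constant factor. With binary attributes, for instance, the worst-case loss from natural bundles is a factor of $\Theta(\log m)$, whereas the example in \cite{GD} loses a factor approaching $2$.

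The main obstacle in the hardness proofs is that the auctioneer may use bundles that the reduction did not intend. In \cite{GD}, these are neutralized by two bidders who value every instantiation highly. The revenue from those two bidders is available to every scheme, and it swamps the gap. We give a construction without such a revenue floor, in which all unintended bundles together earn very little.

Hardness of approximation is known for other signaling problems in auctions. Dughmi, Immorlica and Roth \cite{DIR} ruled out ratios below $e/(e-1)$ when the number of signals is limited. Bacchiocchi et al.\ \cite{BCMRG} ruled out an approximation scheme for auctions with many slots. Neither model restricts signals to natural bundles. In combinatorics, natural bundles over binary attributes are called subcubes, and their intersection graphs were studied by Johnson and Markstr\"om \cite{JM}.

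\section{Model Description}

We use the model of \cite{GD}, and write $[a]=\{1,\ldots,a\}$. The item has $k\ge1$ attributes, and attribute $i$ takes $C_i\ge2$ values. The set of instantiations is $\Omega=\prod_{i}\{0,\ldots,C_i-1\}$, and $m=|\Omega|\ge2^k$. There are $n\ge2$ bidders. Bidder $i$ has a known value $v_i(\omega)\ge0$ for instantiation $\omega$, into which the probability of $\omega$ has already been multiplied. The input is the table of these $nm$ numbers.

For $b\subseteq\Omega$, put $v_i(b)=\sum_{\omega\in b}v_i(\omega)$. Let $\high(b)$ and $\rev(b)$ be the largest and the second largest of $v_1(b),\ldots,v_n(b)$. A second-price auction for $b$ earns $\rev(b)$.

\begin{definition}
A \emph{natural bundle} is a product set in $\Omega$ in which every attribute is either fixed to one value (\emph{revealed}) or unrestricted (\emph{hidden}). An \emph{attribute hiding scheme} is a partition of $\Omega$ into natural bundles. Its revenue is the sum of $\rev(b)$ over its bundles, and $\OPT$ is the largest revenue of a scheme.
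\end{definition}

Any family of disjoint natural bundles extends to a scheme by adding single instantiations, and this does not lower the revenue. A \emph{$\rho$-approximation} is a deterministic polynomial-time algorithm that returns a scheme with revenue at least $\OPT/\rho$.

Our reductions pass through the following problem, which has no bidders.

\begin{definition}
Let $L=(b_1,\ldots,b_M)$ be a list of natural bundles over binary attributes. A \emph{packing} is a set of pairwise disjoint entries of $L$. The largest size of a packing is denoted by $\alpha(L)$.
\end{definition}

For a graph $H$, we write $\alpha(H)$ for its independence number. To \emph{estimate} $\alpha$ within $\rho$ is to output a number in $[\alpha/\rho,\alpha]$.

\section{Hardness Results}

\begin{theorem}\label{thm:hard}
Let $0<\epsilon<1$. The following hold even if all values $v_i(\omega)$ are $0$ or $1$ and each instantiation is valued by at most one bidder.
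\begin{enumerate}
\item For every sufficiently large constant $n$, it is NP-hard to approximate $\OPT$ within $n^{1-\epsilon}$ with $n$ bidders and binary attributes.
\item Unless $\mathrm{NP}\subseteq\mathrm{QP}$, there is no $(\log m)^{1-\epsilon}$-approximation for binary attributes.
\item There is an absolute constant $c>0$ such that, unless $\mathrm{NP}=\mathrm{ZPP}$, there is no $2^{c\sqrt{\log m}}$-approximation for arbitrary attributes.
\end{enumerate}
\end{theorem}

We start from two published results. The first is a weaker form of Trevisan's bound $\Delta/2^{O(\sqrt{\log\Delta})}$.

\begin{fact}[\cite{Tre}]\label{fact:is}
For every $\epsilon>0$ and every sufficiently large constant $\Delta$, it is NP-hard to estimate $\alpha(H)$ within $(\Delta+1)^{1-\epsilon}$ for graphs $H$ of maximum degree at most $\Delta$.
\end{fact}

\begin{fact}[\cite{DFKRS}; see also Theorem 1.5 of \cite{DHK}]\label{fact:pcp}
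There are a constant $d$ and a polynomial-time reduction with the following properties. It maps a SAT formula of size $N$ to a system of constraints, each on at most $d$ variables, over an alphabet $\Sigma$ of size $2^{O(\sqrt{\log N})}$. If the formula is satisfiable, so is the system. Otherwise, no assignment satisfies more than a fraction $2^{-\sqrt{\log N}}$ of the constraints.
\end{fact}

We also need the greedy codes of Gilbert and Varshamov.

\begin{lemma}\label{lem:code}
Fix an integer $p\ge1$. Given $\ell$, the following can be built in time $2^{O(\ell)}$:
\begin{itemize}
\item $2^\ell$ words in $[4^p]^\ell$, any two of which agree in at most $\ell/p$ positions;
\item at least $2^{\ell/2}$ words in $\{0,1\}^\ell$, any two of which differ in more than $\ell/10$ positions.
\end{itemize}
\end{lemma}
\begin{proof}
Repeatedly pick a word and discard all words too close to it. In the first case, each step removes at most $2^\ell(4^p)^{\ell-\ell/p}=2^{-\ell}4^{p\ell}$ words. In the second case, it removes at most $2^{\ell/2}$ words, since the binary entropy of $1/10$ is below $1/2$.
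\end{proof}

The next lemma turns a packing problem into an auction. We first derive Theorem~\ref{thm:hard} from it, and construct the bidders at the end of the section.

\begin{lemma}\label{lem:transfer}
Let $L$ be a list of $M\ge1$ natural bundles over $k_0$ binary attributes, and let $r\ge1$ be an integer. We can construct a number $A>0$ and an auction with $8r2^r$ bidders such that
\begin{equation}\label{eq:transfer}
\tfrac12\,\alpha(L)\ \le\ \OPT/A\ \le\ \alpha(L)+6\cdot2^{-r}M .
\end{equation}
All values are $0$ or $1$, and each instantiation is valued by at most one bidder. The construction takes time polynomial in the resulting $m$, and has two versions:
\begin{itemize}
\item a \emph{general version}, with $\log m=k_0+O(\log M+r^2)$;
\item a \emph{binary version}, with binary attributes and $\log m=k_0+O(\log M+r^22^r)$.
\end{itemize}
\end{lemma}

\paragraph{Binary attributes.}
For the first two parts of the theorem, we represent the lexicographic powers of a bounded-degree graph by natural bundles. Amplifying a gap by such powers is classical \cite{GJ}. The case $t=1$ is a variant of the known logarithmic-size coverings of complements of bounded-degree graphs \cite{Alon}.

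\begin{lemma}\label{lem:graph}
Fix $\Delta\ge1$. Given $t\ge1$ and a graph $H$ with $N\ge2$ vertices and maximum degree at most $\Delta$, we can construct in time $N^{O(t)}$ a list $L$ of $N^t$ natural bundles over $O((\Delta+1)^t\log N)$ binary attributes with $\alpha(L)=\alpha(H)^t$.
\end{lemma}
\begin{proof}
Greedily color $H$ with $\Delta^2+1$ colors so that vertices at distance $1$ or $2$ get different colors. Any two colors induce a subgraph whose components are single vertices or single edges. For each pair of colors, number these components and create a block of $\lceil\log N\rceil$ attributes. For a vertex $h$, let the bundle $Q_h$ reveal the number of the component of $h$ in every block whose pair includes the color of $h$, and hide all other blocks.

Vertices of different colors reveal exactly one common block, and they agree there exactly when they are adjacent. Distinct vertices of the same color are nonadjacent, and they disagree in every block they reveal. Hence, for $h\ne h'$, the bundles $Q_h$ and $Q_{h'}$ intersect if and only if $h$ and $h'$ are adjacent.

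Now take a proper coloring $\psi$ of $H$ with $\Delta+1$ colors. Create a copy of the above attributes for every sequence of fewer than $t$ of these colors, including the empty sequence. There are at most $(\Delta+1)^t$ copies. The list $L$ has one bundle for each tuple of vertices $(h_1,\ldots,h_t)$. For each $j\in[t]$, this bundle equals $Q_{h_j}$ on the copy $(\psi(h_1),\ldots,\psi(h_{j-1}))$. It hides all other copies.

Suppose that two tuples first differ in position $j$. If $h_j$ and $h'_j$ are nonadjacent, the two bundles are disjoint on their common $j$-th copy. If they are adjacent, the bundles intersect on their first $j$ copies. They use no later copy in common, since $\psi(h_j)\ne\psi(h'_j)$, so they intersect. Thus a set of tuples is a packing exactly when, for every prefix, the vertices that come next after that prefix form an independent set. The largest such set has size $\alpha(H)^t$.
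\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}, parts 1 and 2]
Let $\Delta=2^a-1$ for a constant $a$, and let $H$ have $N$ vertices and maximum degree at most $\Delta$. Apply Lemma~\ref{lem:graph}, and then the binary version of Lemma~\ref{lem:transfer} with $r=at$. Since $\alpha(H)\ge N/(\Delta+1)$, we have $\alpha(L)\ge2^{-r}M$, and \eqref{eq:transfer} gives
\[
\tfrac12\,\alpha(H)^t\le\OPT/A\le7\,\alpha(H)^t .
\]
A $\rho$-approximation therefore estimates $\alpha(H)$ within $(14\rho)^{1/t}$.

For part 1, let $t=1$ and let $a$ be the largest integer with $8a2^a\le n$. Add bidders with zero values until there are $n$. We have $\log m=O(\log N)$, so the reduction takes polynomial time. As $2^a=\Theta(n/\log n)$, for large $n$ we have $14n^{1-\epsilon}\le(\Delta+1)^{1-\epsilon/2}$, and Fact~\ref{fact:is} applies.

For part 2, fix $a$ so that Fact~\ref{fact:is} holds for $\Delta$ with $\epsilon/2$. Let $t$ be the least positive integer with $2^{at}\ge(\log N)^{2/\epsilon}$. Then $r=O(\log\log N)$ and
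\[
\log m=O(2^r\log N)=O\big(2^{r(1+\epsilon/2)}\big).
\]
This is polylogarithmic in $N$, so the reduction and the approximation algorithm take quasi-polynomial time. Since $(1+\epsilon/2)(1-\epsilon)<1-\epsilon/2$, for large $N$ we have $14(\log m)^{1-\epsilon}\le2^{r(1-\epsilon/2)}$. Taking $t$-th roots, we estimate $\alpha(H)$ within $(\Delta+1)^{1-\epsilon/2}$. Hence $\mathrm{NP}\subseteq\mathrm{QP}$.
\end{proof}

\paragraph{Arbitrary attributes.}
In Lemma~\ref{lem:graph}, the number of attributes exceeds the gap that is created. Part 3 needs a gap of $2^{\Omega(\sqrt{\log N})}$ from a list with only $O(\log N)$ attributes. We start from the conflict graph of Feige et al.\ \cite{FGLSS}, use codewords as fingerprints for equality, and represent each vertex by many random bundles. The analysis is a union bound, in the manner of randomized sparsification for the clique problem \cite{Zuc}.

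Consider a system from Fact~\ref{fact:pcp}. A \emph{view} is a constraint together with a satisfying assignment of its variables. Two views \emph{conflict} if they give different values to some variable. Let $V$ be the set of views. We may assume that $V\ne\emptyset$, since otherwise the formula is plainly unsatisfiable. Let $\val\ge1$ be the largest number of constraints that can be satisfied simultaneously. It is also the largest size of a conflict-free set of views.

\begin{lemma}\label{lem:csp}
There is a randomized polynomial-time algorithm that either reports failure or outputs a list $L$ of $M=N^{O(1)}$ natural bundles over $O(\log N)$ binary attributes. Every list it outputs has $\alpha(L)\ge M\cdot\val/(2|V|)$. With probability at least $1/2$, it outputs a list with $\alpha(L)\le2M\cdot\val/|V|$.
\end{lemma}
\begin{proof}
Let $p=20d^2$ and $\Gamma=[4^p]$. Choose $\ell=O(\log N)$, with $\ell\ge100$, such that $2^\ell$ is at least $|V|^{10}$, at least $|\Sigma|$, and at least the number of variables. Using the first code of Lemma~\ref{lem:code}, give distinct codewords $E(\xi)\in\Gamma^\ell$ to the variables $\xi$, and distinct codewords $E'(\beta)\in\Gamma^\ell$ to the values $\beta\in\Sigma$. Let $Z\subseteq\{0,1\}^\ell$ be the second code, and let $M=|Z|\ge2^{\ell/2}$.

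Create a binary attribute $(j,f)$ for each $j\in[\ell]$ and each function $f:\Gamma\to\Gamma$. As $|\Gamma|$ is a constant, there are $O(\log N)$ attributes. A view $u$ \emph{fits} $(j,f)$ if $f(E(\xi)_j)=E'(\beta)_j$ whenever $u$ assigns $\beta$ to $\xi$. For $z\in Z$, let the bundle $b(u,z)$ reveal the value $z_j$ on each attribute $(j,f)$ that $u$ fits, and hide all other attributes.

Let $J(u,w)$ be the set of positions $j$ for which $u$ and $w$ fit a common attribute $(j,f)$. Then
\begin{equation}\label{eq:meet}
b(u,z)\cap b(w,z')\ne\emptyset\iff z\text{ and }z'\text{ agree on }J(u,w).
\end{equation}
The size of $J(u,w)$ depends on whether the views conflict.
\begin{itemize}
\item Suppose that $u$ and $w$ give values $\beta\ne\beta'$ to some variable. Every $j\in J(u,w)$ has $E'(\beta)_j=E'(\beta')_j$, so $|J(u,w)|\le\ell/p\le\ell/20$.
\item Suppose that they do not conflict, which includes the case $u=w$. Together they assign at most $2d$ variables. At all but $\binom{2d}{2}\ell/p\le\ell/10$ positions $j$, these variables have distinct symbols $E(\xi)_j$, and then a common $f$ exists. So $|J(u,w)|\ge9\ell/10$. By \eqref{eq:meet}, $b(u,z)$ and $b(w,z')$ are disjoint for all distinct $z,z'\in Z$.
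\end{itemize}

For each $z\in Z$, draw a view $\phi(z)$ uniformly and independently. Report failure if some view is drawn fewer than $M/(2|V|)$ times. Otherwise output $L=(b(\phi(z),z))_{z\in Z}$. If $I$ is a conflict-free set of views, the words $z$ with $\phi(z)\in I$ form a packing. This proves the lower bound.

For the upper bound, define a \emph{separator} to be a family of sets $T_{uw}\subseteq\{0,1\}^{J(u,w)}$, one for each ordered pair of conflicting views, such that $T_{uw}\cap T_{wu}=\emptyset$. The collection of separators does not depend on $\phi$, and its size is at most
\[
2^{|V|^22^{\ell/20}}\le2^{2^{\ell/4}} .
\]
For a separator $T$ and $z\in Z$, let $I_T(z)$ be the set of views $u$ such that $z|_{J(u,w)}\in T_{uw}$ for every $w$ that conflicts with $u$. This set is conflict-free, so $|I_T(z)|\le\val$. Let
\[
P_T=\{z\in Z:\phi(z)\in I_T(z)\}.
\]
Every packing $P\subseteq Z$ is contained in some $P_T$. Indeed, take $T_{uw}=\{z|_{J(u,w)}:z\in P,\ \phi(z)=u\}$, which is a separator by \eqref{eq:meet}.

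For fixed $T$, the size $|P_T|$ is a sum of $M$ independent indicators, each with mean at most $\val/|V|$. By Hoeffding's inequality, it exceeds $M(\val+1)/|V|$ with probability at most $\exp(-2M/|V|^2)$. By the same inequality, a fixed view is drawn too rarely with probability at most $\exp(-M/(2|V|^2))$. Since $M/|V|^2\ge2^{0.3\ell}$, the probability that any of these events occurs is at most
\[
2^{2^{\ell/4}}\exp(-2\cdot2^{0.3\ell})+2^{\ell/10}\exp(-2^{0.3\ell}/2)<\tfrac12 .
\]
If none occurs, a list is output and $\alpha(L)\le M(\val+1)/|V|\le2M\cdot\val/|V|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}, part 3]
Given a formula of size $N$, let $\gamma=2^{-\sqrt{\log N}}$. Apply Fact~\ref{fact:pcp}, and let $D$ be the number of constraints. Then apply Lemma~\ref{lem:csp}, followed by the general version of Lemma~\ref{lem:transfer} with
\[
r=\big\lceil\log(|\Sigma|^d/\gamma)\big\rceil=O(\sqrt{\log N}).
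\]
We get $\log m\le\kappa\log N$ for an absolute constant $\kappa$, so the reduction takes polynomial time. Since $|V|\le D|\Sigma|^d$, we have $2^{-r}\le\gamma D/|V|$.

Put $U=AMD/|V|$. If the formula is satisfiable and no failure is reported, then $\val=D$, and \eqref{eq:transfer} gives $\OPT\ge U/4$. If it is unsatisfiable, then $\val\le\gamma D$. With probability at least $1/2$, there is then no failure and $\OPT\le2\gamma U+6\gamma U=8\gamma U$.

Let $c=1/(2\sqrt\kappa)$, so that $2^{c\sqrt{\log m}}\le\gamma^{-1/2}$. Suppose that a $2^{c\sqrt{\log m}}$-approximation exists. Accept the formula if failure is reported or if the returned revenue exceeds $8\gamma U$. For large $N$ we have $\gamma^{1/2}U/4>8\gamma U$, so a satisfiable formula is always accepted. An unsatisfiable formula is rejected with probability at least $1/2$. Thus $\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$.
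\end{proof}

\paragraph{Constructing the bidders.}
It remains to prove Lemma~\ref{lem:transfer}. From \cite{GD} we take the idea of placing the values of two bidders at opposite corners of an intended bundle. We make many copies of each list entry, using two new sets of attributes. The first set colors the copies, and ensures that a bundle that mixes different entries within one color takes up much more room than its revenue justifies. The second set ensures the same for a bundle that mixes colors.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $s=4r$ and $q=s2^r$. Let $\ell$ be the least multiple of $s$ that is at least $\max\{18,\log M\}$, and put $A=2^\ell q^s$.

\emph{Attributes.} The attributes form three parts.
\begin{itemize}
\item Part 1 consists of the $k_0$ attributes of $L$.

\item Part 2 has a binary attribute for each element of $[\ell]\times[4^{12}]$. Apply Lemma~\ref{lem:code} with $p=12$, and regard each word as a set of (position, symbol) pairs. This gives sets $F_1,\ldots,F_M$ of attributes with $|F_u|=\ell$ and $|F_u\cap F_w|\le\ell/12$ for $u\ne w$. Split each $F_u$ into $s$ numbered groups of equal size. The \emph{color} of $x\in\{0,1\}^{F_u}$ is the vector in $\{0,1\}^s$ of its parities on these groups.

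\item Part 3 has a \emph{cell} for each element of $[s]\times\{0,1\}$. A cell can hold an \emph{ordinary} symbol from $\mathbb{Z}_q$ or one of two \emph{special} symbols $\bot_0,\bot_1$. In the general version, a cell is one attribute with $q+2$ values. In the binary version, a cell consists of $q$ binary attributes. The ordinary symbols are then the unit vectors, $\bot_0$ is the all-zero vector, and $\bot_1$ is the all-one vector.
\end{itemize}
Part 2 contributes $O(\log M+r)$ to $\log m$. Part 3 contributes $2s\log(q+2)=O(r^2)$ in the general version and $2sq=O(r^22^r)$ in the binary version. In both versions, a natural bundle is the product of its projections to part 1, part 2 and the individual cells, and the following holds.
\begin{quote}
$(*)$ If the projection of a natural bundle to a cell contains two different symbols, it contains a special symbol. If it contains both special symbols, the whole cell is hidden.
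\end{quote}

\emph{Valuations.} The bidders are the $2q=8r2^r$ elements of $\{0,1\}\times\mathbb{Z}_q$. Call $x\in\{0,1\}^{F_u}$ \emph{balanced} if it has more than $\ell/3$ zeros and more than $\ell/3$ ones. By Chebyshev's inequality, the fraction of balanced vectors is at least $1-9/\ell\ge1/2$.

A \emph{token} is a tuple $(u,\sigma,x,y)$ with an \emph{index} $u\in[M]$, a \emph{sign} $\sigma\in\{0,1\}$, a balanced $x\in\{0,1\}^{F_u}$, and $y\in\mathbb{Z}_q^s$. Let $\chi$ be the color of $x$. We call $(\chi,y)$ the \emph{label} of the token. The token is owned by bidder $(\sigma,\sum_jy_j)$, and it is located at the following instantiation.
\begin{itemize}
\item Part 1 is $b_u$ with all hidden attributes set to $\sigma$.
\item Part 2 equals $x$ on $F_u$ and $\sigma$ elsewhere.
\item For each $j\in[s]$, cell $(j,\chi_j)$ holds $y_j$ and cell $(j,1-\chi_j)$ holds $\bot_\sigma$.
\end{itemize}
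Let $v_i(\omega)$ be the number of tokens at $\omega$ that bidder $i$ owns. We will use the following property.
\begin{quote}
$(**)$ A natural bundle that contains tokens with indices $u\ne w$ hides more than $\ell/4$ attributes of $F_u$.
\end{quote}
Indeed, the token with index $w$ is constant on $F_u\setminus F_w$. The token with index $u$ differs from that constant on more than $\ell/3$ attributes of $F_u$, and at most $\ell/12$ of these lie in $F_w$.

By $(**)$, tokens at the same location have the same index. The location then determines $x$, $\sigma$ and $y$. So each instantiation holds at most one token, and the values are as claimed. There are at most $2MA\le m$ tokens, so the table can be built in time polynomial in $m$.

\emph{Lower bound.} Take a packing of size $\alpha(L)$. For each index $u$ in it, each balanced $x\in\{0,1\}^{F_u}$ and each $y\in\mathbb{Z}_q^s$, form the following bundle. It equals $b_u$ on part 1, reveals $x$ on $F_u$, and reveals $y_j$ in each cell $(j,\chi_j)$, where $\chi$ is the color of $x$. It hides everything else. It contains the tokens $(u,0,x,y)$ and $(u,1,x,y)$, which have different owners, so it earns at least $1$.

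These bundles are disjoint. Part 1 separates different $u$, part 2 separates different $x$ for the same $u$, and part 3 separates different $y$ for the same $u$ and $x$. Hence $\OPT\ge A\alpha(L)/2$.

\emph{Upper bound.} Fix any scheme. We divide its bundles of positive revenue into three classes.

\emph{Class I: bundles that contain tokens with different labels.}
A \emph{marker} is a tuple obtained from a token $(u,\sigma,x,y)$ by replacing one entry of $y$ with a special symbol. Markers are given locations by the same rule as tokens. The number of markers is at most
\[
2M2^\ell\cdot2s\,q^{s-1}=4\cdot2^{-r}MA .
\]
Let $B$ be in Class I, and take any token in $B$, with label $(\chi,y)$. Some other token in $B$ has a label $(\chi',y')\ne(\chi,y)$. Choose $j$ with $\chi_j\ne\chi'_j$ if there is one, and otherwise choose $j$ with $y_j\ne y'_j$. The two tokens hold different symbols in cell $(j,\chi_j)$. By $(*)$, $B$ contains a marker obtained from the first token by replacing $y_j$.

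A token can be recovered from its owner and any marker obtained from it, because the owner determines $\sum_jy_j$. So every bidder's value for $B$ is at most the number of markers in $B$. The bundles are disjoint, and hence Class I earns at most $4\cdot2^{-r}MA$.

\medskip
Now let $B=B_1\times B_2\times B_3$ be any other bundle of positive revenue, factored according to the three parts. All its tokens have the same label $(\chi,y)$. They have at least two owners, so both signs occur. By $(*)$, $B$ hides every cell $(j,1-\chi_j)$. Let $Y$ be a random instantiation of part 3, with an independent uniform ordinary symbol in each cell. Then
\begin{equation}\label{eq:Y}
\Pr[Y\in B_3]\ge q^{-s}.
\end{equation}

\emph{Class II: bundles whose tokens have one label and at least two indices.}
A \emph{stub} is a triple $(u,\sigma,x)$ with $x\in\{0,1\}^{F_u}$, balanced or not. It has a location in parts 1 and 2, given by the rule for tokens. There are $2M2^\ell$ stubs. Let $\nu(B)$ be the number of stubs in $B_1\times B_2$.

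Fix $u$ and $\sigma$ such that $B$ contains a token with index $u$ and sign $\sigma$. The vectors $x$ for which the stub $(u,\sigma,x)$ lies in $B_1\times B_2$ form the projection of $B_2$ to $F_u$. By $(**)$, this projection has more than $\ell/4$ hidden attributes. Each group has $\ell/(4r)$ attributes, so more than $r$ groups contain a hidden one. For uniform $x$ in the projection, the parities of these groups are independent and uniform. Thus at most a fraction $2^{-r}$ of these stubs have color $\chi$.

The tokens in $B$ share $y$, so they have distinct stubs, all of color $\chi$. Summing over $u$ and $\sigma$ and using \eqref{eq:Y}, we get
\[
\rev(B)\le2^{-r}\nu(B)\le2^{-r}q^s\,\nu(B)\Pr[Y\in B_3].
\]
For each outcome of $Y$, the bundles with $Y\in B_3$ have disjoint sets $B_1\times B_2$, so their numbers $\nu(B)$ add up to at most $2M2^\ell$. Hence Class II earns at most $2\cdot2^{-r}MA$.

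\emph{Class III: bundles whose tokens have one label and one index $u$.}
Both signs occur, so $B_1\supseteq b_u$, and $B_2$ hides every attribute outside $F_u$. Let $X$ be a uniform instantiation of part 2, independent of $Y$. The projection of $B_2$ to $F_u$ has exactly $2^\ell\Pr[X\in B_2]$ elements. For each of them, a bidder owns at most one token in $B$. By \eqref{eq:Y},
\[
\rev(B)\le2^\ell\Pr[X\in B_2]\le A\Pr[(X,Y)\in B_2\times B_3].
\]
For each outcome of $(X,Y)$, the Class III bundles with $(X,Y)\in B_2\times B_3$ have disjoint sets $B_1$. Each of these sets contains an entry of $L$, so there are at most $\alpha(L)$ of them. Hence Class III earns at most $A\alpha(L)$.

Adding the three classes gives the upper bound in \eqref{eq:transfer}.
\end{proof}

\section{Uniform and Tree-Structured Schemes}

We now show that very simple schemes come close to the limits set by Theorem~\ref{thm:hard}.

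\begin{definition}
For $S\subseteq[k]$, the \emph{uniform scheme} $\Pi_S$ consists of all natural bundles that reveal exactly the attributes in $S$. Its revenue is $R(S)=\sum_{b\in\Pi_S}\rev(b)$, and its welfare is $W(S)=\sum_{b\in\Pi_S}\high(b)$. Let $\UNI=\max_SR(S)$.
\end{definition}

There are only $2^k\le m$ uniform schemes, so the best one can be found in polynomial time. The tree-structured schemes of \cite{GD} are those obtained from $\{\Omega\}$ by repeatedly splitting a bundle along one hidden attribute. Every uniform scheme is tree-structured. The guarantees below therefore also hold for the best tree-structured scheme, which is computed by the dynamic program of \cite{GD}.

The idea is that revealing an attribute can raise welfare by much only if the revenue was already high. We combine this with the benchmark of Miltersen and Sheffet \cite{MS}, which is the welfare after one bidder is removed.

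\begin{lemma}\label{lem:upper}
Let $S,T\subseteq[k]$ be disjoint. Let $\mathcal F$ be a family of disjoint subsets of $\Omega$, each of which lies inside a bundle of $\Pi_S$ and is a union of bundles of $\Pi_{S\cup T}$. Then
\[
\sum_{B\in\mathcal F}\rev(B)\le\Big(1+\sum_{i\in T}(C_i-1)\Big)\UNI .
\]
\end{lemma}
\begin{proof}
Split a natural bundle $b$ along a hidden attribute $i$, and choose a highest bidder for each of the $C_i$ pieces. At most $C_i$ different bidders are chosen. Each of them values the pieces he wins, taken together, at no more than he values $b$. So the welfare of the pieces is at most $\high(b)+(C_i-1)\rev(b)$. Summing over bundles, and revealing the attributes of $T$ one at a time, we obtain
\begin{equation}\label{eq:welfare}
W(S\cup T)-W(S)\le\sum_{i\in T}(C_i-1)\,\UNI .
\end{equation}

Next, let $b\in\Pi_S$ have highest bidder $w$. For $B\in\mathcal F$ inside $b$, we have
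\[
\rev(B)\le\max_{i\ne w}v_i(B)\le\sum_{b'}\max_{i\ne w}v_i(b')\le\sum_{b'}\big(\high(b')+\rev(b')-v_w(b')\big),
\]
where $b'$ ranges over the bundles of $\Pi_{S\cup T}$ inside $B$. The terms of the last sum are nonnegative for all $b'$, and $v_w(b')$ adds up to $\high(b)$ over all $b'\in\Pi_{S\cup T}$ inside $b$. Therefore
\[
\sum_{B\in\mathcal F}\rev(B)\le W(S\cup T)+R(S\cup T)-W(S).
\]
The lemma now follows from \eqref{eq:welfare}.
\end{proof}

\begin{theorem}\label{thm:alg}
Every auction satisfies
\[
\OPT\le\min\Big\{n-1,\ \ 1+\sum_{i=1}^k(C_i-1),\ \ k\,2^{\sqrt{2\log m}}\Big\}\cdot\UNI .
\]
In particular, the best uniform scheme is a $(2^{\sqrt{2\log m}}\log m)$-approximation in general, and a $(1+\log m)$-approximation for binary attributes.
\end{theorem}
\begin{proof}
Let $w$ be a highest bidder for $\Omega$. Every bundle $B$ has $\rev(B)\le\sum_{i\ne w}v_i(B)$. Hence $\OPT\le\sum_{i\ne w}v_i(\Omega)\le(n-1)R(\emptyset)$, which is the first bound.

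Order the attributes so that $C_1\ge\cdots\ge C_k$, and put $C_{k+1}=1$. Fix $a\in\{0,\ldots,k\}$. Group the bundles of an optimal scheme by the set $S$ of attributes in $[a]$ that they reveal. Lemma~\ref{lem:upper} applies to each of the $2^a$ groups, with $T=[k]\setminus[a]$. So
\[
\OPT\le2^a\Big(1+\sum_{i>a}(C_i-1)\Big)\UNI\le k\,2^aC_{a+1}\,\UNI .
\]
The first inequality with $a=0$ is the second bound.

For the third bound, let $x=\min_{0\le a\le k}(a+\log C_{a+1})$. Then $\OPT\le k2^x\,\UNI$ and $0\le x\le k$. Moreover,
\[
\log m=\sum_{a=0}^{k-1}\log C_{a+1}\ge\sum_{a=0}^{k-1}\max\{x-a,0\}\ge\int_0^x(x-y)\,dy=\frac{x^2}{2}.
\]
Hence $x\le\sqrt{2\log m}$.
\end{proof}

\section{Comparison with Clustering}

Lemma~\ref{lem:upper} does not require natural bundles. It therefore also measures how much revenue is lost by excluding the other bundles.

\begin{prop}
Fix $C_1,\ldots,C_k$ and let $K=1+\sum_i(C_i-1)$. Every partition of $\Omega$ into arbitrary bundles earns at most $K\cdot\OPT$. There are valuations for which $\OPT=1$ and some partition earns $\lfloor K/2\rfloor$.
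\end{prop}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper} with $S=\emptyset$ and $T=[k]$.

For the lower bound, consider the $K$ instantiations with at most one nonzero attribute. Give each of them its own bidder, who values it at $1$ and everything else at $0$. Pairing them up earns $\lfloor K/2\rfloor$. A natural bundle earns $1$ if it contains at least two of these instantiations, and $0$ otherwise. In the former case it contains $(0,\ldots,0)$, so a scheme has at most one such bundle. Hence $\OPT=1$.
\end{proof}

\section{Future Research}

Our reductions have very large constants. In particular, the constant $c$ in Theorem~\ref{thm:hard} is far from the $\sqrt2$ in Theorem~\ref{thm:alg}, and the right constant in the exponent is unknown. It is also open whether the last two parts of Theorem~\ref{thm:hard} hold assuming only $\mathrm{P}\ne\mathrm{NP}$. For part 3, it would suffice to derandomize Lemma~\ref{lem:csp}. Finally, the proof of Theorem~\ref{thm:alg} gives the ratio $2^k$ however many values the attributes take. We do not know whether an exponential dependence on $k$ is necessary when $k$ is a constant.

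\end{document}
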